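\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\square$\medskip}

\begin{document}

\title{High breakdown regression that never loses to least squares:\\
three or more slopes, large regular designs,\\ arbitrary exchangeable errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust regression estimator is expected to pay for its robustness by being less accurate than least squares (LS) at some error distribution. We show that no such payment is necessary.

Consider a fixed design with an intercept and $p-1\ge3$ regressors. Suppose that all leverages lie below an absolute constant, that no thin slab contains more than a quarter of the points, and that $n$ exceeds a large multiple of $p\log n$. We construct a slope estimator whose mean squared error in the design metric is strictly smaller than that of LS, for every coefficient vector and every nondegenerate exchangeable error law with finite variance. The errors need not be symmetric or have a density. The estimator is scale and affine equivariant, and its breakdown point against outliers in regressors and response is about $50\%$. For fixed $p$, i.i.d.\ errors, bounded signal and leverages at most $n^{-2/3}$, its limiting risk is at most the Fisher information bound.

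Like the weighted least squares of Zuo and Zuo, the estimator uses the spread of the raw responses, and it is not regression equivariant. This cannot be avoided. At any rational design, a single outlier can move every estimator that never loses to LS by an amount proportional to the size of the responses.

\bigskip
\noindent\textbf{Key words and phrases:} weighted least squares, finite sample breakdown point, finite sample efficiency, inadmissibility, adaptive estimation.

\smallskip
\noindent\textbf{Running title:} Never losing to least squares.
\end{abstract}

\section{Introduction}
Suppose that a data set $\{(x_i,y_i)\}_{i=1}^n$ follows the model
\begin{equation}\label{model}
y_i=\mu+x_i^{\top}\beta+e_i,\qquad i=1,\dots,n,
\end{equation}
where the $x_i\in\R^d$ are fixed and there are $p=d+1$ unknown coefficients. The errors are assumed only to be exchangeable; they may, for instance, be i.i.d.\ from an unknown law. Let $X$ be the matrix with rows $(x_i-\bar x)^{\top}$, always assumed to have rank $d$. A candidate slope $\gamma$ has residuals $y_i-x_i^{\top}\gamma$ and loss
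\[
L(\gamma)=\|X(\gamma-\beta)\|^2 .
\]
The \emph{least squares} (LS) slope is $b=(X^{\top}X)^{-1}X^{\top}y$. It is the best linear unbiased estimator, but one bad observation can destroy it.

Estimators that resist almost half of the data being bad have become steadily more efficient. Least trimmed squares (LTS) \cite{R84} has low efficiency at normal errors. MM-estimators \cite{Y87} can have asymptotic efficiency close to one, and the reweighted estimator of \cite{GY02} has asymptotic efficiency equal to one. The proposals of \cite{BS13,MY15} come close to one in finite sample simulations. Zuo and Zuo \cite{ZZ23} seek the highest breakdown point, the efficiency of LS and easy computation from one weighted least squares (WLS) procedure, and they report normal efficiencies above $0.997$.

Their WLS has an unusual feature. A squared residual is judged against $c^*=\mathrm{Med}_i\,y_i^2$, a scale of the \emph{responses}. This scale is not regression invariant, although the proof of their Theorem 3.2 treats it as such. We use none of their theorems, but we take this feature as our starting point. Once regression equivariance is given up, efficiency one is no longer a ceiling. One may then ask for the strongest form of their goal: a high breakdown estimator that is better than LS \emph{at the given sample size, whatever the error distribution}.

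Two classical lines of work bear on this. Normal scores procedures \cite{CS58} and adaptive estimators \cite{S75,B82} are never worse than LS over wide classes of error laws, but only in the limit. Shrinkage estimators \cite{S56,JS61} are better than LS in finite samples, but they are not designed to resist outliers. Their guarantees also require information about the errors, such as spherical symmetry \cite{CFR89}, a known law \cite{B66}, or known moments \cite{S84}. We know of no earlier estimator, robust or not, that improves on LS in a fixed design for all i.i.d.\ error laws.

We construct one. For $d\ge3$, under the design conditions \textbf{A1}, \textbf{A2} and the sample size condition \textbf{A3} below, it has the following properties.
\begin{itemize}
\item Its risk is strictly below that of LS for every $\beta$ and every nondegenerate exchangeable error law with finite variance (Theorem 3.4).
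\item It keeps the breakdown point, up to $50\%$, of any pilot estimator supplied to it (Theorem 3.2). For i.i.d.\ errors with a bounded density and a signal that is not exponentially large, Theorem 3.3 bounds its error under contamination in terms of the pilot's error.
\item For fixed $p$, i.i.d.\ finite variance errors, leverages at most $n^{-2/3}$ and $\|X\beta\|=o(n)$, its limiting risk is at most the Fisher information bound (Theorem 3.5).
\end{itemize}
Conversely, at a rational design, the worst effect of one outlier on any estimator that never loses to LS is proportional to the size of the responses (Theorem 3.6). In this sense a response scale such as $c^*$ is forced. The risk statements concern the slopes only, and the constants in our conditions are far from practical values.

Section 2 defines the estimator. Section 3 states its properties and the converse. Section 4 treats computation, Section 5 gives examples and comparisons, and Section 6 has closing remarks. The longer proofs are collected in an Appendix.

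\section{A class of weighted estimators}
Throughout, $d\ge3$. Let $P$ be the orthogonal projection onto the span $\mathcal V$ of $\one$ and the columns of $X$. Put
\[
H=P-\one\one^{\top}/n,\qquad M=I-P,\qquad h_i=P_{ii},\qquad h_*=\max_i h_i,
\]
\[
r=My,\qquad U=\|r\|^2,\qquad V=\|Xb\|^2,\qquad \|\gamma\|_X=\|X\gamma\|/\sqrt n .
\]
Functions act on vectors coordinatewise, and a bar denotes the average of the coordinates. If $U=0$, all the slope estimators $b_0,\tb,\hb$ below are defined to be $b$.

Fix a tuning constant $K\ge1$. The following conditions will be used.

\head{A1:} $h_*\le h_0$, where $h_0\le1/20$ is an absolute constant fixed in the proof of Lemma 3.1.

\head{A2:} If $\|\gamma\|_X=1$, no closed interval of length $1/K$ contains more than $n/4$ of the $x_i^{\top}\gamma$.

\head{A3:} $n\ge2^{14}\log(4n^pK)$.

\medskip
The estimator is defined for all designs, since a contaminated design need not satisfy \textbf{A1} or \textbf{A2}.

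\subsection{Weights for the squared residuals}
Under \textbf{A1}, let $\omega_1,\dots,\omega_n$ solve
\begin{equation}\label{omega}
\sum_{j=1}^nM_{ij}^2\,\omega_j=1,\qquad i=1,\dots,n,
\end{equation}
and define
\begin{equation}\label{b0}
S=\sum_{i=1}^n\omega_ir_i^2,\qquad
b_0=\Big(1-\frac{d}{16n}\,\frac{S}{S+V}\Big)b .
\end{equation}
If \textbf{A1} fails, put $b_0=b$. The form of the shrinkage factor goes back to Stein \cite{S56}, and the matrix $(M_{ij}^2)$ is familiar from variance estimation \cite{R70}. Here the weights serve to make $S$ uncorrelated with $b$ under every exchangeable law. The unweighted sum $U$ lacks this property; see Example 1.

\subsection{Weights for score functions}
Fix compactly supported $C^2$ functions $\psi_1,\psi_2,\dots$ with $\psi_{2j}(t)=-\psi_{2j-1}(-t)$. We require them to be dense, in the $C^1$ norm, among the compactly supported $C^1$ functions. Let $J$ be the largest even number not exceeding $\log n$ such that $\psi_1,\dots,\psi_J$ and their first two derivatives are bounded by $\log n$. Then $J\to\infty$ as $n\to\infty$.

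For $u\in\R^n$ and $j\ge1$, let $v_j(u)$ be the empirical variance, with divisor $n$, of the coordinates of
\[
\chi_j(u)=\psi_j(u)+\big(1-\overline{\psi_j'(u)}\big)u .
\]
Put $v_0(u)=1-n^{-1/12}$, $\widehat\sigma=\sqrt{U/n}$ and $\tr=r/\widehat\sigma$. Define
\[
b_j=b+\widehat\sigma(X^{\top}X)^{-1}X^{\top}\psi_j(\tr)\quad(j\ge1),\qquad
\pi_j=\frac{\exp\{-n^{1/6}v_j(\tr)\}}{\sum_{l=0}^J\exp\{-n^{1/6}v_l(\tr)\}},
\]
\begin{equation}\label{tb}
\tb=b_0+\kappa\sum_{j=1}^J\pi_j(b_j-b_0),\qquad \kappa=\frac{nU}{nU+V}.
\end{equation}
We use (\ref{tb}) when $h_*\le n^{-2/3}$ and $n\ge n_0(p)$, where $n_0(p)$ is fixed in the proof of Lemma 3.2. Otherwise we put $\tb=b_0$. One-step corrections of this kind come from adaptive estimation \cite{S75,B82,N88}, and exponential weights from model aggregation \cite{LB06}.

\subsection{The estimator}
Let $T$ be any slope estimator, called the \emph{pilot}. LTS is a natural choice, and $T=0$ is allowed. For a slope $\gamma$, let $s(\gamma)$ be the length of the shortest closed interval containing at least $n/2$ of its residuals. Thus $s(0)$ is our counterpart of $\sqrt{c^*}$. Let
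\[
\Gamma(\gamma)=n^{-1/2}\max_{t\in\R}\big\|H\big(1\{y_i-x_i^{\top}\gamma\le t\}\big)_{i\le n}\big\|\le1,
\]
a weighted residual empirical statistic of the type studied in \cite{K02}. Put
\[
\Lambda=\Big(1+\frac{s(0)}{\sqrt U}\Big)\Big(1+\frac{s(T)}{\sqrt U}\Big),\qquad
\tau=8\sqrt{\frac{\log(n^pK\Lambda)}{n}},\qquad
\Delta=60K^2s(T)\{\Gamma(T)+\tau\}.
\]

Fix a measurable weight function $w:[0,\infty)\to[0,1]$ such that $w=1$ on $[0,1]$ and $c_w=\sup_x xw(x)<\infty$. One example is the function of \cite{ZZ23} with cut-off one,
\[
w(x)=1\{x\le1\}+1\{x>1\}\frac{e^{-k(1-1/x)^2}-e^{-k}}{1-e^{-k}},\qquad k>0 .
\]
The estimator is
\begin{equation}\label{hb}
\hb=\begin{cases}
T+w\big(\|\tb-T\|_X/\Delta\big)\,(\tb-T),&\tau\le1/16,\\[2pt]
\tb,&\tau>1/16,
\end{cases}
\end{equation}
where the weight is read as zero if $\Delta=0$. The intercept is $\widehat\mu=\mathrm{Med}_i(y_i-x_i^{\top}\hb)$.

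Moving from a robust pilot towards an efficient fit by a limited distance is the idea of Maronna and Yohai \cite{MY15}. What differs here is the distance $\Delta$. It is an error bound for $T$ that is valid under all exchangeable laws, at a confidence level that rises with the response scale.

\section{Properties of $\hb$}
\subsection{Existence and equivariance}

\head{Theorem 3.1} Under \textbf{A1}, system (\ref{omega}) has a unique solution, and
\begin{equation}\label{omegabd}
\max_i|\omega_i-1|\le2h_*,\qquad \sum_i|\omega_i-1|\le2p .
\end{equation}
Hence $\hb$ is well defined. It is scale equivariant, affine equivariant, and invariant under a common shift of the responses, whenever $T$ is.

\head{Proof:} The matrix $N=(M_{ij}^2)$ is symmetric and nonnegative, with row sums $1-h_i$ and diagonal $(1-h_i)^2$. So $I-N$ has absolute row sums at most $3h_*$, and $N^{-1}$ has norm at most $2$ on both $\ell^\infty$ and $\ell^1$. Since $\omega-\one=N^{-1}(h_i)_{i\le n}$, we obtain (\ref{omegabd}).

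Under the stated transformations $b$ is equivariant, while $S/(S+V)$, $\kappa$, $\Gamma(T)$, $\Lambda$ and $\|\cdot\|_X/s(T)$ are invariant. The $b_j$ are equivariant and the $\pi_j$ invariant, except that a change of sign of $y$ interchanges the indices $2j-1$ and $2j$. \pend

\subsection{Robustness}
The \emph{replacement breakdown point} (RBP) of an estimator at a sample is the least fraction $m/n$ such that replacing $m$ pairs $(x_i,y_i)$ can make the estimator unbounded \cite{DH83}. A prime will mark quantities computed from a contaminated sample.

\head{Theorem 3.2} Assume \textbf{A3}. Suppose that any $\lceil n/2\rceil$ of the vectors $(1,x_i^{\top})^{\top}$ span $\R^p$, as is the case under \textbf{A2} or for a design in general position. If fewer than $n/2$ pairs are replaced, then
\[
|\widehat\mu'|+\|\hb'\|\le C\big(\|y\|+\|T'\|\big),
\]
where $C$ depends only on the original design, $K$ and $w$. Consequently
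\[
\mathrm{RBP}(\widehat\mu,\hb)\ge\min\big\{\mathrm{RBP}(T),\ \lceil n/2\rceil/n\big\}.
\]

\head{Proof:} given in the Appendix. \pend

A breakdown point does not say how large the damage is. The next result does.

\head{Theorem 3.3} Assume \textbf{A2}. Let the errors be i.i.d.\ with a density bounded by $1/\sigma_0$, and with mass at least $0.9$ in some interval of length $B\sigma_0$. There are $c,C>0$, depending only on $K$, $B$ and $w$, with the following property. Suppose that
\[
q:=p\log n+\log(1+\|\beta\|_X/\sigma_0)\le cn .
\]
Then, with probability at least $1-1/n$,
\[
\|\hb'-\beta\|_X\le C\Big(\|T'-\beta\|_X+\sigma_0\sqrt{\frac{m+q}{n}}\Big)
\]
holds simultaneously for all replacements of $m\le n/10$ pairs for which $\|T'-\beta\|_X\le B\sigma_0$. The norms refer to the original design.

\head{Proof:} given in the Appendix. \pend

\head{Remarks 3.1} With the LTS pilot of optimal coverage and data in general position, Theorem 3.2 gives an RBP of at least $(\lfloor(n-p)/2\rfloor+1)/n$. This is the largest value possible for regression equivariant estimators \cite[p.~125]{RL87}. The order $\sqrt{m/n}$ in Theorem 3.3 is that of the maximum bias of the usual bounded loss estimators under small contamination \cite{YZ97}.

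\subsection{Efficiency}
Let $\rho^2=\sum_i(e_i-\bar e)^2$. Write $\Risk(t)$ for the conditional expectation of $L(t)$ given the order statistics of the errors. Exchangeability gives $\Risk(b)=d\rho^2/(n-1)$. If $\rho=0$, then $\hb=b=\beta$. For $\rho>0$ put
\[
G=\frac{d^2\rho^4}{256\,n^2(\rho^2+\|X\beta\|^2)} .
\]
The following is our main result.

\head{Theorem 3.4} Let $d\ge3$ and assume \textbf{A1} and \textbf{A2}. For every pilot, every $(\mu,\beta)$ and every exchangeable error law,
\[
\Risk(\hb)\le\Risk(b)-G\qquad\text{on }\{\rho>0\}.
\]
In particular, $\E L(\hb)<\E L(b)$ whenever the errors have finite variance and are not almost surely all equal.

\medskip
The guaranteed margin $G$ is small. At non-normal i.i.d.\ errors the margin is eventually much larger. Following \cite[Section 4.4]{H81}, define the Fisher information of any law $F$ by
\[
I(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF},
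\]
where $\psi$ ranges over compactly supported $C^1$ functions with $\int\psi^2\,dF>0$. This equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and it is infinite otherwise.

\head{Theorem 3.5} Fix $d\ge3$. Consider a sequence of designs satisfying \textbf{A2}, $h_*\le n^{-2/3}$ and $\|X\beta\|=o(n)$. If the errors are i.i.d.\ from a law $F$ with finite positive variance, then for every choice of pilots
\[
\limsup_{n\to\infty}\E L(\hb)\le d/I(F).
\]

Both theorems rest on three lemmas, one for each step of the construction. In each of them the errors are exchangeable and $\rho>0$.

\head{Lemma 3.1} Under \textbf{A1}, $\Risk(b_0)\le\Risk(b)-4G$.

\head{Lemma 3.2} Under \textbf{A1}, $\Risk(\tb)\le\Risk(b)-2G$. If also $n\ge n_0(p)$ and $h_*\le n^{-2/3}$, then
\[
\frac{\Risk(\tb)}{\Risk(b)}\le\min_{0\le j\le J}v_j(e^*)+\frac{\|X\beta\|^2}{n\rho^2}+\epsilon_n ,
\]
where $e^*=\sqrt n(e-\bar e\one)/\rho$, and $\epsilon_n\to0$ depends only on $n$ and $p$.

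\head{Lemma 3.3} Under \textbf{A1} and \textbf{A2}, $\Risk(\hb)\le\Risk(\tb)+G$ for every pilot.

\head{Proof of Theorems 3.4 and 3.5:} The lemmas are proved in the Appendix. Lemmas 3.2 and 3.3 give Theorem 3.4.

For Theorem 3.5, note that \textbf{A1} holds for large $n$. Let $\sigma_F^2$ be the variance of $F$, and let $\varepsilon$ have the standardized law. Then $\Risk(b)\to d\sigma_F^2$ in $L^1$, $G/\Risk(b)\le d/n$, and $\|X\beta\|^2/(n\rho^2)\to0$ in probability. For fixed $j\ge1$, the law of large numbers and the Lipschitz continuity of $\psi_j$ and $\psi_j'$ give
\[
v_j(e^*)\to v(\psi_j),\qquad\text{where}\quad v(\psi)=\mathrm{Var}\{\psi(\varepsilon)+(1-\E\psi'(\varepsilon))\varepsilon\}.
\]
Since $\Risk(\hb)\le\Risk(b)$, it follows that $\limsup\E L(\hb)\le d\sigma_F^2\inf_jv(\psi_j)$. The functional $v$ is continuous in the $C^1$ norm, and $v(\psi)\le\E\psi^2(\varepsilon)$ when $\E\psi'(\varepsilon)=1$. Hence $\inf_jv(\psi_j)\le1/(\sigma_F^2I(F))$. \pend

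\subsection{Necessity}
Theorem 3.2 lets the damage from outliers grow linearly with $\|y\|$, even if the clean data are noiseless. Theorem 3.4 restricts the design. Neither feature can be removed.

\head{Theorem 3.6} Let $t$ be any slope estimator.
\begin{itemize}
\item[(i)] Fix a design with rational entries. Suppose that $\E L(t)\le\E L(b)$ for all $(\mu,\beta)$ and all i.i.d.\ symmetric errors with finite variance. There is $c>0$, depending only on the design, with the following property. For every $R>0$ there are a noiseless response $y_i=\mu+x_i^{\top}\beta$ with $\|y\|\le R$, and a vector $y'$ differing from $y$ in one coordinate, such that
\[
\|X(t(y')-\beta)\|\ge cR .
\]
\item[(ii)] Suppose that $\E L(t)\le\E L(b)$ for standard normal errors, all $(\mu,\beta)$ and \emph{all} designs. Then at any design whose first $n-1$ points affinely span $\R^d$, the RBP of $t$ is $1/n$ for almost every $y$.
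\end{itemize}

\head{Proof:} given in the Appendix. \pend

\head{Remarks 3.2} Part (i) rules out the exact fit property, even against one outlier. Part (ii) is a form of a phenomenon pointed out by Stefanski \cite{S91}.

The restriction $d\ge3$ and the loss of regression equivariance are necessary for classical reasons. At normal errors $b$ is admissible if $d\le2$ \cite{S56}, and it is the best regression equivariant estimator for every $d$. In either case, strict convexity of the loss forces a competitor that is no worse to equal $b$ almost everywhere.

\section{Computation of $\hb$}
Given the pilot, no iterative minimization is needed.
\begin{itemize}
\item[(i)] \textbf{Step 1.} Compute an orthonormal basis of the columns of $X$, and from it $b$, $r$ and the $h_i$.
\item[(ii)] \textbf{Step 2.} If \textbf{A1} holds, solve (\ref{omega}). Its matrix is $\mathrm{diag}(1-2h_i)+(P_{ij}^2)$, a diagonal matrix plus one of rank at most $p^2$. Form $b_0$ and $\tb$.
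\item[(iii)] \textbf{Step 3.} Sort the responses and the pilot residuals. A sliding window gives $s(0)$ and $s(T)$, and cumulative sums of the rows of the basis give $\Gamma(T)$. Return (\ref{hb}).
\end{itemize}
Counting a function evaluation as one operation, the cost beyond the pilot is $O(np^4+np\log n)$. Condition \textbf{A2} is never checked by the algorithm.

\section{Examples and Comparison}
The comparisons in this section are analytical; no simulations are reported.

\head{Example 1 (James--Stein shrinkage can lose to LS)} Let the errors be i.i.d., bounded and centered, with third moment $\mu_3\ne0$. Then $\E[UHe]=-\mu_3Hh$, where $h=(h_i)_{i\le n}$. For the usual rule $t=(1-aU/V)_+b$ with $a>0$, expanding the square gives
\[
\E L(t)-\E L(b)=2a\mu_3\frac{h^{\top}X\beta}{\|X\beta\|^2}+O(\|X\beta\|^{-2})\qquad\text{as }\|\beta\|\to\infty .
\]
Unless $X^{\top}h=0$, this is positive for some $\beta$. Such skewness terms are known from small disturbance expansions \cite{USC83}. The weights (\ref{omega}) remove this one exactly.

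\head{Example 2 (Random designs)} Let $p$ be fixed, and let the $x_i$ be i.i.d., independent of the errors, with a density and finite sixth moments. Then $\max_i\|x_i\|=o(n^{1/6})$ almost surely, so eventually $h_*\le n^{-2/3}$. By the uniform law of large numbers for slabs, \textbf{A2} eventually holds if $K$ is large enough for the design law. All the design conditions of Theorems 3.2--3.5 thus hold for large $n$ along almost every design sequence.

\head{Example 3 (Comparison with other robust estimators)} By Remarks 3.2, every regression equivariant estimator with RBP above $1/n$ at almost every sample has normal efficiency strictly below one. This includes LTS, MM and the estimators of \cite{GY02,MY15}. Under \textbf{A1}--\textbf{A3}, $\hb$ with the LTS pilot has at least the breakdown point of LTS, and efficiency above one at every nondegenerate finite variance i.i.d.\ law.

With $T=0$, the RBP is at least $\lceil n/2\rceil/n$, and the whole computation is polynomial in $n$ and $p$. For that pilot, however, outliers are in general held only to the scale of the responses. A small error under contamination needs a good pilot.

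\section{Concluding remarks}
For large regular designs with at least three slopes, LS is inadmissible in the model with unknown exchangeable errors. The improved estimator can have a high breakdown point and, under the conditions of Theorem 3.5, be asymptotically efficient. What must be surrendered is regression equivariance and, at rational designs, exact fit.

The constants have not been optimized. Already for $p=4$, \textbf{A3} asks for about a million observations, and we have not evaluated $h_0$ or $n_0(p)$. We leave open whether the same result holds at everyday sample sizes. We also leave open whether \textbf{A1} can be weakened to leverages bounded away from one.

\bigskip
\begin{center}\textbf{\large Appendix}\end{center}

Write $X=Q(X^{\top}X)^{1/2}$ and $\theta=Q^{\top}X\beta$. The rows $q_i^{\top}$ of $Q$ satisfy $\sum_iq_i=0$ and $\|q_i\|^2\le h_i$.

In the proofs of the lemmas we condition on the order statistics of the errors and absorb $\bar e$ into $\mu$. Then $e$ is a uniformly random permutation of a fixed vector with sum zero and norm $\rho$. With $\sigma^2=\rho^2/(n-1)$ and $z=Q^{\top}e$,
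\[
\E ee^{\top}=\sigma^2(I-\one\one^{\top}/n),\qquad \E z=0,\qquad \E zz^{\top}=\sigma^2I,
\]
\[
Q^{\top}Xb=\theta+z,\qquad r=e-Qz,\qquad U=\rho^2-\|z\|^2 .
\]

We use two facts about a uniform random permutation $\Pi$. The random transposition walk has spectral gap $2/(n-1)$ \cite{DS81}. Equivalently, if $f^{ij}$ denotes $f(\Pi)$ after positions $i$ and $j$ are exchanged, then
\begin{equation}\label{poincare}
\mathrm{Var}\,f\le\frac1{2n}\sum_{i<j}\E(f^{ij}-f)^2 .
\end{equation}
Second, let $Z=\sum_ia_{i\Pi(i)}$, where row $i$ of the array $(a_{ij})$ has range at most $c_i$. Then
\begin{equation}\label{hoeffding}
\Pr(Z-\E Z>x)\le\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big),\qquad x>0 .
\end{equation}
This follows from Maurey's martingale argument \cite{M79}. Order the rows so that $c_1\ge c_2\ge\cdots$, and reveal $\Pi(1),\Pi(2),\dots$ in turn. The completions corresponding to two possible values of $\Pi(i)$ are matched by a transposition, which affects row $i$ and one later row. So the $i$th martingale increment has conditional range at most $2c_i$, and the Azuma--Hoeffding inequality gives (\ref{hoeffding}).

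\head{Proof of Lemma 3.1} By scaling take $\rho=1$. In this proof $C$ denotes absolute constants. By (\ref{omegabd}), $0\le S\le1.1$.

\medskip
\emph{Step 1: $\E[Sz]=0$.} We have $S=e^{\top}Ae$ with $A=M\,\mathrm{diag}(\omega)M$. Here $A\one=0$, and $A_{ii}=1$ by (\ref{omega}). By exchangeability there are numbers $\alpha_0,\alpha_1,\alpha_2$ such that
\[
\E e_ie_je_k=\alpha_0+\alpha_1(\delta_{ij}+\delta_{ik}+\delta_{jk})+\alpha_2\delta_{ij}\delta_{jk}.
\]
Multiply by $A_{ij}q_k$ and sum. The $\alpha_0$ and $\alpha_1$ terms vanish because $A\one=0$ and $\sum_kq_k=0$. The last term is $\alpha_2\sum_iA_{ii}q_i=0$.

\medskip
\emph{Step 2: a moment bound.} Let $f=\|z\|^2$. Exchanging $e_i$ and $e_j$ changes $z$ by $-(e_i-e_j)(q_i-q_j)$. By convexity,
\[
(f-f^{ij})_+\le4\sqrt{h_*}\,\|z\|\,|e_i-e_j| .
\]
Also $\E(f^{ij}-f)^2=2\E(f-f^{ij})_+^2$ and $\sum_{i<j}(e_i-e_j)^2=n$. So (\ref{poincare}) gives $\mathrm{Var}\,f\le16h_*d\sigma^2$. Since $\E f=d\sigma^2\le p/n\le h_*$, we get $\E f^2\le17h_*d\sigma^2$.

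By (\ref{omegabd}), the variable $f_1=\sum_i|\omega_i-1|r_i^2$ is at most $2h_*$ and has mean at most $2p\sigma^2$. Therefore $Y=f+f_1$ satisfies
\begin{equation}\label{Y}
|S-1|\le Y,\qquad \|z\|^2\le Y,\qquad \E Y^2\le48h_*d\sigma^2 .
\end{equation}

\emph{Step 3: the cross term.} Put $\Phi(v,S)=Sv/(S+\|v\|^2)$, with $\Phi(v,0)=0$, and put $E_0=1+\|\theta\|^2$. For $\theta\ne0$, the function $S/(S+\|\theta\|^2)$ differs from its tangent at $S=1$ by
\[
\frac{\|\theta\|^2(S-1)^2}{E_0^2(S+\|\theta\|^2)}\le\frac{Y^2}{E_0^2}.
\]
By Step 1 and $\E z=0$, the tangent contributes nothing to $\E z^{\top}\Phi(\theta,S)$. As $|z^{\top}\theta|\le E_0$,
\begin{equation}\label{first}
|\E z^{\top}\Phi(\theta,S)|\le\E Y^2/E_0 .
\end{equation}
This is also true for $\theta=0$.

The Jacobian of $\Phi$ in $v$ is
\[
\dot\Phi(v,S)=\frac{S}{S+\|v\|^2}\Big(I-\frac{2vv^{\top}}{S+\|v\|^2}\Big).
\]
For $\|v-\theta\|\le1$ and $S\le5/4$, its operator norm is at most $C/E_0$. If also $S\ge3/4$, the same bound holds for its derivatives in $S$ and in any unit direction of $v$. Use the first bound when $Y\ge1/4$ and the second when $Y<1/4$. For every $v$ on the segment from $\theta$ to $\theta+z$, this gives
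\[
\|\dot\Phi(v,S)-\dot\Phi(\theta,1)\|\le C\sqrt Y/E_0 .
\]
The trace of $\dot\Phi(\theta,1)$ is at least $(d-2)/E_0\ge d/(3E_0)$. By (\ref{Y}) and the Cauchy--Schwarz inequality, $\E[\|z\|^2\sqrt Y]\le\E[\|z\|Y]\le C\sqrt{h_*}\,d\sigma^2$. Integrating along the segment and using (\ref{first}), we obtain
\[
\E z^{\top}\Phi(\theta+z,S)\ge\frac{d\sigma^2}{E_0}\Big(\frac13-C\sqrt{h_*}\Big)\ge\frac{d}{4nE_0},
\]
provided $h_0$ is a small enough absolute constant. This fixes $h_0$.

\medskip
\emph{Step 4: conclusion.} We have $\|\Phi(v,S)\|^2\le\min\{S/4,\,S^2/\|v\|^2\}$. The first bound for $\|\theta\|\le3$ and the second for $\|\theta\|>3$ give $\|\Phi(\theta+z,S)\|^2\le4/E_0$. With $a=d/(16n)$ we have $L(b_0)=\|z-a\Phi(\theta+z,S)\|^2$. Hence
\[
\Risk(b)-\Risk(b_0)\ge\frac{1}{E_0}\Big(\frac{ad}{2n}-4a^2\Big)=\frac{d^2}{64n^2E_0}=4G .
\]
\pend

\head{Proof of Lemma 3.2} By Lemma 3.1 we need only treat the case in which (\ref{tb}) is used. Scale so that $\rho^2=n$, and hence $e^*=e$. Put $\ell=\log n$. We write $\widetilde O(x)$ for a quantity bounded by $C\ell^{C}x$, with $C$ depending only on $p$. All bounds below are uniform in $\theta$, the design and the order statistics. We take $n_0(p)$ so large that the statements made ``for large $n$'' hold.

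The numbers $v_j=v_j(e)=\widetilde O(1)$ do not depend on the permutation. Let $\pi_j^0$ be the weights computed from them, and put $\kappa_0=n^2/(n^2+\|\theta\|^2)$.

\medskip
\emph{Step 1: a good event.} Let $\mathcal A$ be the event that
\[
\|z\|\le\ell n^{1/6}\quad\text{and}\quad
\big\|Q^{\top}\mathrm{diag}(\psi_j'(e))Q-\overline{\psi_j'(e)}\,I\big\|\le\ell^2n^{-1/3}\quad(1\le j\le J).
\]
Apply (\ref{hoeffding}) to each coordinate of $z$, with the rows indexed by the error values; then $\sum c_i^2\le4nh_*\le4n^{1/3}$. Apply it to each matrix entry, with the rows indexed by the design points; then $\sum c_i^2\le4\ell^2ph_*$. It follows that $\Pr(\mathcal A^c)\le C\ell e^{-\ell^2/C}$, which is eventually smaller than any fixed power of $1/n$.

\medskip
\emph{Step 2: the loss of $b_j$.} For $j\ge1$ we have $L(b_j)=\|z+\widehat\sigma Q^{\top}\psi_j(\tr)\|^2$. Since $\|\tr-r\|=\sqrt n(1-\widehat\sigma)\le\|z\|^2/\sqrt n$,
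\[
\|\widehat\sigma\psi_j(\tr)-\psi_j(r)\|\le2\ell\|z\|^2/\sqrt n .
\]
By Taylor's theorem and $|q_i^{\top}z|\le\sqrt{h_*}\|z\|$,
\[
\|\psi_j(r)-\psi_j(e)+\mathrm{diag}(\psi_j'(e))Qz\|\le\ell\sqrt{h_*}\,\|z\|^2 .
\]
So on $\mathcal A$,
\[
\|z+\widehat\sigma Q^{\top}\psi_j(\tr)-Q^{\top}\chi_j(e)\|=\widetilde O(n^{-1/6})\|z\| .
\]
The vector $\chi_j(e)$ is itself a random permutation of a fixed vector, so $\E\|Q^{\top}\chi_j(e)\|^2=v_j\Risk(b)$. Therefore
\begin{equation}\label{Lj}
\E[L(b_j)1_{\mathcal A}]\le\big(v_j+\widetilde O(n^{-1/6})\big)\Risk(b).
\end{equation}

\emph{Step 3: the weights.} On the sphere of radius $\sqrt n$, the map $\chi_j$ has norm at most $3\ell\sqrt n$ and is $4\ell$-Lipschitz. Also $\|\tr-e\|\le2\|z\|$. So $v_j(\tr)-v_j=\widetilde O(n^{-1/3})$ on $\mathcal A$.

On $\mathcal A$ we also have $U/n=1+\widetilde O(n^{-2/3})$ and $\big|V-\|\theta\|^2\big|\le(2\|z\|/n)(n^2+\|\theta\|^2)$. Hence
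\begin{equation}\label{weights}
\kappa\pi_j=\kappa_0\pi_j^0\big(1+\widetilde O(n^{-1/6})\big)\qquad\text{on }\mathcal A .
\end{equation}
For every permutation, $U\le n$ and $\|\theta\|^2\le2V+2n$, so $\kappa\le2\kappa_0$. Moreover $L(b_j)\le n(1+\ell)^2$ for all $j\ge0$.

\medskip
\emph{Step 4: conclusion.} By convexity,
\[
L(\tb)\le L(b_0)+\sum_{j\ge1}\kappa\pi_j\{L(b_j)-L(b_0)\}.
\]
Take expectations. Use (\ref{Lj}), (\ref{weights}) and $\Risk(b_0)\le\Risk(b)$ on $\mathcal A$, and the bounds at the end of Step 3 on $\mathcal A^c$. For large $n$ this gives
\begin{equation}\label{master}
\Risk(\tb)\le\Risk(b_0)+\kappa_0\sum_{j\ge1}\pi_j^0\big\{(v_j+n^{-1/7})\Risk(b)-\Risk(b_0)\big\}+\kappa_0n^{-10}.
\end{equation}
In the present scale, $\kappa_0/(256n^2)\le G\le d^2/(256n)$ and $d\le\Risk(b)\le2d$.

If $v_j>1-\frac12n^{-1/12}$, then $\pi_j^0\le\exp(-\frac12n^{1/12})$. For large $n$, such indices contribute at most $\kappa_0n^{-10}$ to (\ref{master}) in total. For every other $j\ge1$ and large $n$, we have $(v_j+n^{-1/7})\Risk(b)\le\Risk(b)-4G$. By Lemma 3.1, what remains of (\ref{master}) is a convex combination of numbers not exceeding $\Risk(b)-4G$. Thus
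\[
\Risk(\tb)\le\Risk(b)-4G+2\kappa_0n^{-10}\le\Risk(b)-2G .
\]

Finally, exponential weights satisfy $\sum_{j\ge0}\pi_j^0v_j\le\min_jv_j+n^{-1/6}\log(J+1)$. The total coefficient of $\Risk(b_0)$ in (\ref{master}) is nonnegative, so $\Risk(b_0)$ may be replaced there by $\Risk(b)$. Since $1-\kappa_0\le\|\theta\|^2/n^2$ and $v_0\to1$, the second assertion follows. \pend

\head{Proof of Lemma 3.3} Let $F_n$ be the empirical distribution function of the errors. For $g\in\mathcal V$ put $\xi(g)=(1\{e_i\le g_i\})_{i\le n}$, and let
\[
D=n^{-1/2}\sup_{g\in\mathcal V}\|P\{\xi(g)-F_n(g)\}\| .
\]

\emph{Step 1: the tail of $D$.} The space $\mathcal V$ has dimension $p$. By Sauer's lemma, as $g$ varies, the array $(1\{e_{(j)}\le g_i\})_{i,j}$ takes at most $(n^2+1)^p\le n^{3p}$ values. The unit sphere of $\mathcal V$ has a $\frac12$-net with at most $5^p\le n^p$ points. For each array and each net point $u$, apply (\ref{hoeffding}) with $c_i=|u_i|$. This gives
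\begin{equation}\label{D}
\Pr(D>x)\le n^{4p}e^{-nx^2/8},\qquad\text{and hence}\qquad \E e^{nD^2/16}\le2n^{2p}.
\end{equation}

\emph{Step 2: an observable error bound.} We claim that if $D\le1/16$, then
\begin{equation}\label{cert}
\|\gamma-\beta\|_X\le30K^2s(\gamma)\{\Gamma(\gamma)+D\}\qquad\text{for all }\gamma .
\end{equation}
Let $\lambda=\|\gamma-\beta\|_X>0$, $s=s(\gamma)$ and $u=X(\gamma-\beta)/\lambda$. Up to a common shift, the residuals of $\gamma$ are $e_i-\lambda u_i$. Let $\varepsilon$ and $\zeta$ be independent uniform draws from the coordinates of $e$ and of $u$. In this step, probabilities and expectations refer to these two draws only.

Some interval $I$ of length $s$ contains half of the residuals. Since $\one\in\mathcal V$, the definition of $D$ gives
\[
\Pr(\varepsilon-\lambda\zeta\in I)\ge\tfrac12-2D\ge\tfrac38 .
\]
If $s\le\lambda/K$, then conditioning on $\varepsilon$ and using \textbf{A2} would bound this probability by $1/4$. So $\lambda<Ks$. Conditioning on $\zeta$ instead yields an interval $I_1$ of length $s$ with $\Pr(\varepsilon\in I_1)\ge3/8$.

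Since $\E\zeta=0$, for almost every $t$ we have
\[
\varphi(t):=\frac1nu^{\top}F_n(t\one+\lambda u)
=\E\big[|\zeta|\,1\{t\text{ lies between }\varepsilon\text{ and }\varepsilon-\lambda\zeta\}\big].
\]
By \textbf{A2}, $\Pr(|\zeta|>1/(2K))\ge3/4$. Let $I_2$ be the interval of length $2s$ with the same center as $I_1$. Because $\lambda/(2K)<s/2$,
\[
\int_{I_2}\varphi(t)\,dt\ge\frac38\cdot\frac34\cdot\frac1{2K}\cdot\frac{\lambda}{2K}.
\]
On the other hand $u=Hu$ and $\|u\|=\sqrt n$, so $\varphi(t)\le\Gamma(\gamma)+D$ for all $t$. This proves (\ref{cert}).

\medskip
\emph{Step 3: a pointwise comparison.} Suppose that $\hb\ne\tb$. Then $U>0$, $\tau\le1/16$ and $\|\tb-T\|_X>\Delta$. If also $D\le\tau$, then (\ref{cert}) gives $\|T-\beta\|_X\le\Delta/2<\|\tb-\beta\|_X$. Since $\hb$ lies on the segment from $T$ to $\tb$, convexity shows that in all cases
\begin{equation}\label{pointwise}
L(\hb)\le L(\tb)+L(T)\,1\{U>0,\ D>\tau\}.
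\end{equation}

\emph{Step 4: the exceptional event.} The errors have range at most $2\rho$. Apply \textbf{A2} to the half of the sample that defines $s(\gamma)$. For every permutation and every $\gamma$, this gives $\|\gamma-\beta\|_X\le K\{s(\gamma)+2\rho\}$. Take $\gamma=T$ and $\gamma=0$, and use $U\le\rho^2$:
\[
L(T)\le4nK^2\rho^2\Big(1+\frac{s(T)}{\sqrt U}\Big)^2,\qquad
\rho^2+\|X\beta\|^2\le5nK^2\rho^2\Big(1+\frac{s(0)}{\sqrt U}\Big)^2 .
\]
Multiplying these bounds gives $L(T)\le20n^2K^4\Lambda^2\rho^4/(\rho^2+\|X\beta\|^2)$.

On $\{D>\tau\}$ we have $n^{4p}K^4\Lambda^4<e^{nD^2/16}$. By (\ref{D}), the last term of (\ref{pointwise}) therefore has expectation at most
\[
\frac{40n^{2-2p}\rho^4}{\rho^2+\|X\beta\|^2}\le G ,
\]
because $p\ge4$ and, by \textbf{A1}, $n\ge80$. \pend

\head{Proof of Theorem 3.2} Let $\mathcal G$ be the set of unreplaced indices, so $|\mathcal G|>n/2$. By assumption,
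\[
|\gamma|_{\mathcal G}=\min_a\Big\{\sum_{i\in\mathcal G}(x_i^{\top}\gamma-a)^2\Big\}^{1/2}
\]
is a norm. There are finitely many sets $\mathcal G$, so $\|\gamma\|\le C|\gamma|_{\mathcal G}\le C\|X'\gamma\|$. Put $N_0=\|y\|+\|T'\|$. The residuals on $\mathcal G$ show that $s'(0)$ and $s'(T')$ are at most $CN_0$.

If $U'>0$ and $\tau'\le1/16$, then $\|\hb'-T'\|_{X'}\le c_w\Delta'\le CN_0$.

Otherwise either $U'=0$, or $\Lambda'>4$ by \textbf{A3}. In both cases $\sqrt{U'}\le\max\{s'(0),s'(T')\}\le CN_0$. Then
\[
|b'|_{\mathcal G}\le\|y\|+\sqrt{U'},\qquad \|b_0'\|\le\|b'\|,\qquad
\|X'(b_j'-b')\|\le\sqrt{U'}\log n\quad(j\ge1).
\]
So $\hb'=\tb'$, a convex combination of these fits, has norm at most $CN_0$.

In either case $\widehat\mu'$ lies within the range of the residuals on $\mathcal G$. \pend

\head{Proof of Theorem 3.3} Let $F$ be the error distribution function. By (\ref{D}), whose proof needs only $n\ge5$, and the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-1/n$,
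\[
D_1:=D+\sup|F_n-F|\le9\sqrt{p\log n/n}\le1/20 .
\]
The last inequality holds if $c$ is small. We work on this event, with $\mathcal G$ as in the previous proof. By \textbf{A2}, for every $\gamma$,
\begin{equation}\label{norms}
\|X\gamma\|\le4K|\gamma|_{\mathcal G}\le4K\|X'\gamma\| .
\end{equation}

\emph{The scales.} At least $0.8n$ errors lie in an interval of length $B\sigma_0$. At most $n/9$ coordinates of $X(\gamma-\beta)$ exceed $3\|\gamma-\beta\|_X$ in absolute value. Since $m\le n/10$, we get $s'(\gamma)\le B\sigma_0+6\|\gamma-\beta\|_X$.

For any $g\in\mathcal V$, at most $(\frac12+2D_1)n\le0.6n$ indices satisfy $|e_i-g_i|\le\sigma_0/4$. So $U'\ge0.3n\sigma_0^2/16$. Hence $s'(T')\le C\sigma_0$ and $\Lambda'\le C(1+\|\beta\|_X/\sigma_0)$. It follows that $\tau'\le C\sqrt{q/n}\le1/16$ if $c$ is small.

\medskip
\emph{The statistic $\Gamma'(T')$.} Let $\xi'$ be any of the indicator vectors in its definition. On $\mathcal G$ it agrees with $\xi(g)$, where $g=t_0\one+X(T'-\beta)$ for some $t_0$.

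Let $u'$ be a unit vector in the column space of $X'$. On $\mathcal G$ it agrees with some $u=a\one+X\gamma\in\mathcal V$. By (\ref{norms}), $\|X\gamma\|\le4K$. Then $|a|\sqrt{|\mathcal G|}\le1+4K$, so $\|u\|\le12K$. Since $u'\perp\one$,
\begin{align*}
u'^{\top}\xi'=u'^{\top}\{\xi'-F(t_0)\one\}
&\le u^{\top}\{\xi(g)-F(t_0)\one\}+13K\sqrt m\\
&\le12K\sqrt n\,\big(D_1+\|T'-\beta\|_X/\sigma_0\big)+13K\sqrt m .
\end{align*}
The last step uses the fact that $F$ is $(1/\sigma_0)$-Lipschitz. Taking the supremum over $u'$ and $\xi'$ bounds $\sqrt n\,\Gamma'(T')$. Therefore
\[
\Delta'\le C\big(\|T'-\beta\|_X+\sigma_0\sqrt{(m+q)/n}\big).
\]
Finally, $\|\hb'-T'\|_X\le4Kc_w\Delta'$ by (\ref{hb}) and (\ref{norms}). \pend

\head{Proof of Theorem 3.6} (i) We use an error law under which LS is almost a Bayes rule, while noiseless data with one outlier have non-negligible probability. Constants depend only on the design.

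As the design is rational, $\mathcal L=\mathbb Z^n\cap\mathcal V$ is a lattice of full rank in $\mathcal V$. Let $\varsigma$ be large and put $A=e^{\varsigma}$. Let the errors be i.i.d.\ on $\mathbb Z$, with probabilities proportional to $\exp(-k^2/2\varsigma^2)$. Independently, let the mean vector $\eta=(\mu+x_i^{\top}\beta)_{i\le n}$ have prior probabilities proportional to $\exp(-\|\eta\|^2/2A^2)$ on $\mathcal L$. Note that $X\beta=H\eta$ and $Xb=Hy$. Comparison with Gaussian integrals gives $\E\|\eta\|^2+\E\|y\|^2\le CA^2$.

Put $\alpha=A^2/(A^2+\varsigma^2)$ and $v=\alpha\varsigma^2$. The posterior of $\eta$ is proportional to $\exp(-\|\eta-\alpha Py\|^2/2v)$ on $\mathcal L$. For $g\in\mathcal V$, Poisson summation over the dual lattice $\mathcal L^*$, used as in \cite{B93}, gives
\[
\Theta(g):=\sum_{\eta\in\mathcal L}e^{-\|\eta-g\|^2/2v}
=C_v\sum_{k\in\mathcal L^*}e^{-2\pi^2v\|k\|^2}\cos(2\pi k^{\top}g).
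\]
The posterior mean is $g+v\nabla\log\Theta(g)$ at $g=\alpha Py$. Its second term is $O(e^{-\varsigma^2/C})$, uniformly in $g$. So the Bayes rule $t^*=\E[H\eta\mid y]$ satisfies
\[
\E\|Hy-t^*\|^2\le C\big(\varsigma^4A^{-2}+e^{-\varsigma^2/C}\big)=:\epsilon(\varsigma).
\]

The Bayes risk of any rule exceeds that of $t^*$ by its mean squared distance from $t^*$. The hypothesis therefore gives $\E\|Xt-t^*\|^2\le\epsilon(\varsigma)$, and so $\E\|Xt-Hy\|^2\le4\epsilon(\varsigma)$.

Choose a coordinate vector $u$ with $Hu\ne0$. The event $\{e=u\}$ is independent of $\eta$ and has probability at least $\varsigma^{-n}/C$. Thus
\[
\E\|Xt(\eta+u)-H\eta-Hu\|^2\le C\varsigma^n\epsilon(\varsigma),
\]
and the right side tends to zero as $\varsigma\to\infty$. Fix $\varsigma$, depending only on the design, so that it is at most $\|Hu\|^2/16$. By Markov's inequality, applied to this bound and to $\E\|\eta\|^2$, there is an $\eta$ with
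\[
\|\eta\|\le CA\qquad\text{and}\qquad\|Xt(\eta+u)-H\eta\|\ge\|Hu\|/2 .
\]
This is the assertion for $R=CA$. For general $R$, apply it to the estimator $y\mapsto t(ay)/a$ with $a=R/(CA)$, which satisfies the same hypothesis.

\medskip
(ii) Replace $x_n$ by $(j,0,\dots,0)^{\top}$ and let $j\to\infty$. Generate the responses from (\ref{model}), with the same standard normal errors for all $j$. Then $\E L(t)\le d$ for every $j$. The first $n-1$ design points show that $t-\beta$ is bounded in probability. The last one then shows that $j(t_1-\beta_1)$ is bounded in probability. So $t_1\to\beta_1$ almost surely along a subsequence.

The vector $(y_1,\dots,y_{n-1})$ has a positive density. Hence, for almost every value of it, replacing the last pair can bring $t_1$ arbitrarily close to $\beta_1$. Letting $\beta_1$ run through the positive integers completes the proof. \pend

{\small
\begin{thebibliography}{99}
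\bibitem{B93} Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 625--635.
\bibitem{B82} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem{BS13} Bondell, H. D. and Stefanski, L. A. (2013). Efficient robust regression via two-stage generalized empirical likelihood. \emph{J. Amer. Statist. Assoc.} 108, 644--655.
\bibitem{B66} Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.
\bibitem{CFR89} Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. \emph{J. Multivariate Anal.} 29, 39--52.
\bibitem{CS58} Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
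\bibitem{DS81} Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 159--179.
\bibitem{DH83} Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\bibitem{GY02} Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. \emph{Ann. Statist.} 30, 583--616.
\bibitem{H81} Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.
\bibitem{JS61} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem{K02} Koul, H. L. (2002). \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}. Springer.
\bibitem{LB06} Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.
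\bibitem{MY15} Maronna, R. A. and Yohai, V. J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. \emph{Comput. Statist. Data Anal.} 83, 262--274. arXiv:1311.5187.
\bibitem{M79} Maurey, B. (1979). Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 679--681.
\bibitem{N88} Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.
\bibitem{R70} Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65, 161--172.
\bibitem{R84} Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\bibitem{RL87} Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley.
\bibitem{S84} Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. \emph{Ann. Statist.} 12, 322--335.
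\bibitem{S91} Stefanski, L. A. (1991). A note on high-breakdown estimators. \emph{Statist. Probab. Lett.} 11, 353--358.
\bibitem{S56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
\bibitem{S75} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\bibitem{USC83} Ullah, A., Srivastava, V. K. and Chandra, R. (1983). Properties of shrinkage estimators in linear regression when disturbances are not normal. \emph{J. Econometrics} 21, 389--402.
\bibitem{Y87} Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.} 15, 642--656.
\bibitem{YZ97} Yohai, V. J. and Zamar, R. H. (1997). Optimal locally robust M-estimates of regression. \emph{J. Statist. Plann. Inference} 64, 309--323.
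\bibitem{ZZ23} Zuo, Y. and Zuo, H. (2023). Weighted least squares regression with the best robustness and high computability. arXiv:2312.05127.
\end{thebibliography}
}

\end{document}
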